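# Mincost k-connected spanning subgraphs at optimal cost, with an additive loss of εn in the connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a $k$-connected graph or digraph with $n$ nodes and nonnegative edge costs. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that finds a spanning subgraph of node connectivity at least $k-\varepsilon n$, and that costs no more than a cheapest $k$-connected spanning subgraph. The guarantee is useful when $k=\Omega(n)$, where it keeps a fraction of the connectivity arbitrarily close to one. It cannot be obtained by charging the cost to the standard LP relaxation: for undirected graphs with $k=\Omega(n)$, the fraction that can always be kept at the cost of the LP is asymptotically exactly $5/6$. We also show that an additive loss of order $\sqrt k$ is unavoidable unless P = NP. For edge connectivity, a constant loss is known to suffice.

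*Keywords:* approximation algorithms, bicriteria approximation, graph connectivity, $k$-connected spanning subgraphs, LP relaxations, local search

## 1. Introduction

An instance of the *mincost $k$-connected spanning subgraph* problem is a simple $k$-connected graph $G=(V,E)$ on $n$ nodes, with costs $c\ge 0$ on its edges. We seek a cheapest spanning subgraph that is still $k$-connected, and we write $\mathrm{opt}$ for its cost. Connectivity means node connectivity unless stated otherwise. The problem is APX-hard [13].

For edge connectivity, Jain's iterative rounding method [12] gives a factor of 2. Aazami, Cheriyan and Laekhanukit [1], building on an example of Ravi and Williamson [20], showed that its analysis breaks down for node connectivity: all coordinates of an extreme point of the LP can be $O(1/\sqrt k)$. They asked whether a modified method, or a new one, could get past this obstacle.

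Constant factors have since been found. When $n$ is large compared with $k$, Cheriyan and Végh [7] obtained 6 and Nutov [17] obtained $4+\varepsilon$. Belgi and Nutov [4] recently obtained 23 for graphs and 12 for digraphs, for all $n$ and $k$.

Meanwhile, iterative rounding has achieved much more for edge connectivity. Hershkowitz, Klein and Zenklusen [11] showed that the factor in the cost disappears altogether if the connectivity may drop by an additive constant. Their subgraph costs no more than the LP optimum, and the constant was improved in [14, 18]. We study the same question for node connectivity, where we know of no earlier guarantee of this kind. Edge sampling does preserve node connectivity to some extent (see [5, 22]). However, a small cut may have to be crossed by a nearly perfect matching, and independent rounding loses a constant fraction of such a matching.

We use the setpair formulation of Frank and Jordán [9]. A *pair* is an ordered pair $X=(A,B)$ of disjoint node sets, its *tail* and its *head*. It is a *setpair* if both sets are nonempty. An edge *covers* $X$ if it joins $A$ to $B$. We write $E(X)$ for the set of these edges and $x(A,B)$ for their total value under a vector $x\ge0$. An edge set is identified with its incidence vector. Put
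$$\mathrm{val}_x(A,B)=n-|A|-|B|+x(A,B).$$
The connectivity $\kappa(F)$ of $F\subseteq E$ is the least value of $n-|A|-|B|$ over the setpairs not covered by $F$, or $n-1$ if there is none. The degree of $v$ in $F$ is $d_F(v)$. The standard relaxation is
$$(\texttt{Setpair-LP})\qquad \tau=\min\{\,c\cdot x:\ \mathrm{val}_x(X)\ge k\ \text{ for all setpairs }X,\ \ 0\le x\le 1\,\}.$$
Its integral solutions are the $k$-connected spanning subgraphs.

For $X=(A,B)$ and $Y=(A',B')$, define
$$X\wedge Y=(A\cap A',\,B\cup B'),\qquad X\vee Y=(A\cup A',\,B\cap B').$$
We write $X\le Y$ if $A\subseteq A'$ and $B\supseteq B'$. Checking each edge in each direction gives the usual inequality
$$\mathrm{val}_x(X)+\mathrm{val}_x(Y)\ \ge\ \mathrm{val}_x(X\wedge Y)+\mathrm{val}_x(X\vee Y).\tag{1}$$
Two setpairs are *dependent* if their tails meet and their heads meet. They *cross* if they are dependent and incomparable. A family is *cross-free* if no two of its members cross. It is *symmetric* if it is closed under exchanging tail and head.

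We prove three theorems.

**Theorem 1.1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm that, given a $k$-connected graph or digraph on $n$ nodes with nonnegative costs, finds a spanning subgraph $F$ with $c(F)\le\mathrm{opt}$ and $\kappa(F)\ge k-\varepsilon n$.*

**Theorem 1.2.** *(a) For every fixed $\varepsilon>0$ and all sufficiently large $n$, given an undirected instance, one can find in polynomial time a spanning subgraph $F$ with $c(F)\le\tau$ and $\kappa(F)\ge\frac56k-\varepsilon n$. If $G$ is bipartite, then $\frac56 k$ can be replaced by $k$.*

*(b) For every $k$ there is an undirected instance with $n=3k+3$ in which every spanning subgraph of cost at most $\tau$ has connectivity at most $\frac56k$.*

**Theorem 1.3.** *There is a constant $\rho>0$ such that, unless P = NP, no polynomial-time algorithm for undirected instances always returns a subgraph of cost at most $(1+\rho)\,\mathrm{opt}$ and connectivity at least $k-\rho\sqrt k$. This holds for each fixed $k$ of the form $10t(t+1)$. For every fixed $\varepsilon>0$, it also holds with connectivity $k-n^{1/3-\varepsilon}$ in place of $k-\rho\sqrt k$, on instances with $k\ge n/2$.*

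The algorithms give nothing when $k\le\varepsilon n$. When $n-k\le\varepsilon n$, a cheapest subgraph of minimum degree $k$ already meets the bound of Theorem 1.1. The substance of that theorem is therefore the range where both $k$ and $n-k$ are linear in $n$. The costs are arbitrary and may be concentrated on $O(n)$ edges, so the usual additive error of schemes for dense problems is of no use here.

The algorithm is a local search, and it does not solve the LP. We first reduce connectivity to degree constraints and a bounded number of matching constraints. A small concave perturbation then makes the nearly tight matching constraints cross-free. The main step is an exchange property of cross-free families: any solution can be moved toward any other by changes of bounded size that, on average, respect all these matchings at once.

Several tools are borrowed. The regularity lemma was brought to approximation schemes in [10], and exponential penalties are standard [19]. Concave functions of the size are a familiar device in uncrossing. Claim 2.3 is in the spirit of the Mendelsohn–Dulmage theorem [16]. Alternating paths are cut into short pieces as in budgeted matching [6]. The construction for Theorem 1.3 develops the example of [1, 20].

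## 2. The algorithm

Graphs are undirected until the end of Section 2.3. We assume throughout that $n$ is sufficiently large in terms of $\varepsilon$. Table 1 collects the parameters.

| Parameter | Value | Role |
|---|---|---|
| $\delta$ | largest power of $\frac12$ that is at most $\min\{\varepsilon,1\}/18$ | accuracy |
| $\gamma$ | $\delta^2$ | regularity parameter |
| $r$ | bounded in terms of $\delta$ | number of classes |
| $\eta$ | $\lfloor\delta n/r^2\rfloor$ | size of the perturbation |
| $\ell$ | $1/\delta$ | edges changed in one move |
| $q$ | $1+\delta^2/8$ | base of the penalties |

Table 1: Parameters of the algorithm.

### 2.1. Block setpairs

Let $J$ consist of the $k$ cheapest edges at each node. Every LP solution has value at least $k$ on the edges at each node, so $c(J)\le2\tau$.

We will buy a thin sample $H\subseteq J$. With $p=\delta/16$, it satisfies
$$c(H)\le \delta\tau/4,\qquad H(S,T)\ge p\,J(S,T)-2n^{7/4}\quad\text{for all disjoint }S,T\subseteq V.\tag{2}$$
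To find it, keep each edge of $J$ with probability $p$, using a 4-wise independent sample space of polynomial size [2]. Let $M$ be the adjacency matrix of $H$ minus $p$ times that of $J$. A closed walk of length four on four distinct nodes contributes zero to $\mathbb E\,\mathrm{tr}\,M^4$, so this expectation is at most $2n^3$. By Markov's inequality, some sample point has both $c(H)\le2p\,c(J)$ and $\mathrm{tr}\,M^4\le8n^3$, and we find one by enumeration. Then $\|M\|\le2n^{3/4}$, which gives (2).

Next we apply the algorithmic regularity lemma [3] to $(V,J)$. In polynomial time it gives a partition $V_0,V_1,\dots,V_r$ with the following properties.

- We have $r\ge 1/\gamma$, and $r$ is bounded in terms of $\gamma$.
- We have $|V_0|\le\gamma n$, and the *classes* $V_1,\dots,V_r$ have a common size $s$.
- All but $\gamma r^2$ pairs of classes are *regular*. This means that any two subsets of more than $\gamma s$ nodes, one in each class, have a density within $\gamma$ of the density of the pair.

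Two classes are *linked* if they form a regular pair of density at least $2\gamma$. A class is *good* if the classes linked to it contain at least $k-\delta n$ nodes. A *block setpair* is a setpair whose tail and head are unions of good classes, with no class of the tail linked to a class of the head.

Let $\mathcal C$ be the family of block setpairs. It is symmetric and has at most $3^r$ members. If $X,Y\in\mathcal C$ are dependent, then $X\wedge Y$ and $X\vee Y$ belong to $\mathcal C$.

A *subpair* of $(A,B)$ is a pair $(A',B')$ with $A'\subseteq A$ and $B'\subseteq B$. Either set may be empty. Define
$$\lambda_x(X)=\min\{\mathrm{val}_x(X'):\ X'\text{ is a subpair of }X\},$$
and call a subpair *optimal* if it attains the minimum. For an edge set $F$, König's theorem gives
$$\lambda_F(A,B)=n-|A|-|B|+\nu\big(F\cap E(A,B)\big),\tag{3}$$
where $\nu$ is the size of a maximum matching.

**Claim 2.1.** *(i) If $x$ is feasible for the LP, then $\lambda_x(X)\ge k-\delta n$ for all $X\in\mathcal C$.*

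*(ii) Let $t\le k$. Suppose that $F\supseteq H$, that all degrees in $F$ are at least $t$, and that $\lambda_F(X)\ge t$ for all $X\in\mathcal C$. Then $\kappa(F)\ge t-11\delta n$.*

See Appendix A.1 for the proof.

For $X=(A,B)\in\mathcal C$, let $\sigma(X)=(|A|-|B|)/s$. This is an integer of absolute value at most $r$. We perturb $\lambda$ by setting
$$g_F(X)=\lambda_F(X)-\eta\,\sigma(X)^2.$$
Thus $\lambda_F-\delta n\le g_F\le\lambda_F$, and $g_F$ does not change when tail and head are exchanged.

**Claim 2.2.** *If $X,Y\in\mathcal C$ cross, then $g_F(X)+g_F(Y)\ge g_F(X\wedge Y)+g_F(X\vee Y)+2\eta$.*

*Proof:* Apply (1) to optimal subpairs of $X$ and $Y$. Their meet is a subpair of $X\wedge Y$ and their join is a subpair of $X\vee Y$. Hence $\lambda_F(X)+\lambda_F(Y)\ge\lambda_F(X\wedge Y)+\lambda_F(X\vee Y)$.

Let $a=\sigma(X\wedge Y)$. Since $X$ and $Y$ are incomparable, $\sigma(X)=a+i$ and $\sigma(Y)=a+j$ with $i,j\ge1$. Moreover $\sigma(X\vee Y)=a+i+j$. The claim follows from
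$$a^2+(a+i+j)^2-(a+i)^2-(a+j)^2=2ij\ge2.\qquad\square$$

### 2.2. Exchanges in a cross-free family

In this subsection $\mathcal L$ is any symmetric cross-free family of setpairs. For $(A,B)\in\mathcal L$ and $u\in A$, we call $E(\{u\},B)$ a *group at $u$*. If two groups at $u$ share an edge, then their setpairs are dependent, hence comparable, and so the groups are nested. Thus **the groups at each node form a laminar family**.

The next claim says that the matchings for all members of $\mathcal L$ can be chosen consistently.

**Claim 2.3.** *For every $x\ge0$ there is a vector $0\le y\le x$ with $\lambda_y=\lambda_x$ on $\mathcal L$ and with the following property. If $(A,B)\in\mathcal L$, $u\in A$, $v\in B$ and $y_{uv}>0$, then $y(\{u\},B)\le1$ or $y(A,\{v\})\le1$. If $x$ is a 0/1 vector, then $y$ can be chosen to be one too.*

In the 0/1 case, the edges of $y$ that cover a member of $\mathcal L$ form node-disjoint stars. The matching number of such an edge set can be read off locally, and this leads to the exchange property.

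**Claim 2.4.** *Let $F,F^*\subseteq E$. There are weights $w_P\ge0$ on the nonempty sets $P\subseteq F\triangle F^*$ with $|P|\le\ell$ such that:*

*(i) for each edge of $F\triangle F^*$, the sets containing it have total weight 1;*

*(ii) for each $X\in\mathcal L$,*
$$\sum_P w_P\big(\lambda_{F\triangle P}(X)-\lambda_F(X)\big)\ \ge\ \lambda_{F^*}(X)-\lambda_F(X)-n/\ell .$$

The last claim of this subsection is needed only for Theorem 1.2.

**Claim 2.5.** *For every $x\in[0,1]^E$ there is a random set $F^*\subseteq E$ with $\Pr[e\in F^*]=x_e$ for all $e$, and with $\mathbb E\,\lambda_{F^*}(X)\ge\frac56\lambda_x(X)$ for all $X\in\mathcal L$. If $G$ is bipartite, then $\frac56$ can be replaced by 1.*

These three claims are proved in Appendices A.2–A.4. They are used only in the analysis.

### 2.3. The local search

Let $c_0$ be the least number such that the edges of cost at most $c_0$ form a $k$-connected spanning subgraph $F_0$. If $c_0=0$, we return $F_0$. Otherwise, the edges cheaper than $c_0$ leave uncovered some setpair with $n-|A|-|B|\le k-1$. Every LP solution puts value at least 1 on the edges covering it, so $c_0\le\tau$.

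The algorithm is given a target $k'\le k$. Put $\theta=\lfloor k'-6\delta n\rfloor$ and
$$\Phi(F)=\frac{c(F)}{c_0}+\sum_{X\in\mathcal C}q^{\,\theta-g_F(X)}+\sum_{v\in V}q^{\,\theta-d_F(v)} .$$

1. Start with $F=F_0$.
2. While some $P\subseteq E$ with $|P|\le\ell$ has $\Phi(F\triangle P)\le\Phi(F)-n^{-3}$, replace $F$ by $F\triangle P$.
3. Return $F\cup H$.

By Claim 2.1(i), every exponent in $\Phi(F_0)$ is nonpositive. Hence $\Phi(F_0)\le n^2/2+3^r+n\le n^2$, and there are at most $n^5$ iterations. Each takes polynomial time, by (3).

**Claim 2.6.** *Let $C\ge\tau$. Suppose that for every symmetric cross-free family $\mathcal L\subseteq\mathcal C$ there is a random set $F^*\subseteq E$ with*
$$\mathbb E\,c(F^*)\le C,\qquad \mathbb E\,d_{F^*}(v)\ge k'\ \ (v\in V),\qquad \mathbb E\,\lambda_{F^*}(X)\ge k'-\delta n\ \ (X\in\mathcal L).$$
*Then the output has cost at most $C$ and connectivity at least $k'-18\delta n$.*

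*Proof:* Let $F$ be the final edge set, and let $b=\ln q$. Then $b\ell\le\delta/8$.

**Connectivity.** Each term of $\Phi(F)$ is at most $n^2$. Since $\eta$ is linear in $n$, all the numbers $g_F(X)$ and $d_F(v)$ are at least
$$\theta-(2\ln n)/b\ \ge\ \theta-\eta/2\ \ge\ k'-7\delta n.\tag{4}$$
Claim 2.1(ii) now gives $\kappa(F\cup H)\ge k'-18\delta n$.

**The nearly tight setpairs.** Call $X\in\mathcal C$ *low* if $g_F(X)<\theta+\eta/2$, and call a node $v$ *low* if $d_F(v)<\theta+\eta/2$. Let $\mathcal L$ be the family of low setpairs. It is symmetric. If two of its members $X,Y$ crossed, then Claim 2.2 and (4) would give
$$2\theta+\eta>g_F(X)+g_F(Y)\ge2(\theta-\eta/2)+2\eta=2\theta+\eta.$$
So $\mathcal L$ is cross-free.

**Test moves.** Take the random set $F^*$ for $\mathcal L$, and average the weights of Claim 2.4 over $F^*$. In addition, give weight $\delta$ to the deletion of each single edge of $F$. Denote the resulting weights by $w_P$. Each edge lies in moves of total weight at most $1+\delta$, so $\sum_Pw_P\le n^2$. The stopping rule gives
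$$\sum_Pw_P\big(\Phi(F\triangle P)-\Phi(F)\big)\ge-1/n.\tag{5}$$
The cost term contributes at most $(C-(1+\delta)c(F))/c_0$ to the left side.

**Low terms.** Fix a setpair $X\in\mathcal C$ or a node $v$. Let $z_P$ be the change that $P$ causes in $g_F(X)$ or in $d_F(v)$, so that $|z_P|\le\ell$.

For a setpair, fix a maximum matching in $F\cap E(X)$. Then $-z_P$ is at most the number of edges of this matching in $P$. For a node, $-z_P$ is at most the number of edges of $F$ at $v$ that lie in $P$. In both cases $\sum_Pw_P\max\{-z_P,0\}\le2n$. Writing $D=\sum_Pw_Pz_P$, we get $\sum_Pw_P|z_P|\le D+4n$.

A low setpair has $\lambda_F(X)\le k'-4\delta n$, and the extra deletions contribute at least $-\delta n$ to $D$. By Claim 2.4,
$$D\ge(k'-\delta n)-(k'-4\delta n)-n/\ell-\delta n=\delta n.$$
A low node has $D\ge k'-(1+\delta)d_F(v)\ge\delta n$ as well. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\sum_Pw_P\,(q^{-z_P}-1)\ \le\ -bD+b^2\ell\,(D+4n)\ \le\ -b\Big(D-\frac\delta8(D+4n)\Big)\ \le\ 0.$$
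Thus each low term makes a nonpositive contribution to (5).

**Other terms.** Each remaining penalty is at most $q^{-\eta/2}$, and a move multiplies it by at most $q^\ell\le2$. Together they contribute at most $(3^r+n)\,n^2q^{-\eta/2}\le1/n$.

It follows from (5) that $(1+\delta)c(F)\le C+2c_0/n$. Using $c_0\le\tau\le C$ and (2),
$$c(F\cup H)\le\Big(\frac{1+2/n}{1+\delta}+\frac\delta4\Big)C\le C.\qquad\square$$

*Proof of Theorem 1.1:* Instances with $n$ bounded in terms of $\varepsilon$ are solved by exhaustive search. For larger undirected instances, apply Claim 2.6 with $k'=k$ and $C=\mathrm{opt}$, taking $F^*$ to be an optimal solution. Its hypothesis holds by Claim 2.1(i).

For digraphs we use the reduction of Lando and Nutov [15]. Take two cliques $V'$ and $V''$, each a copy of $V$, and add the edges $v'v''$. All these edges have cost zero. Replace each arc $uv$ by an edge $u'v''$ of the same cost.

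In a subgraph containing all these zero-cost edges, an uncovered setpair has one side in each clique. It corresponds to disjoint nonempty sets $A,B\subseteq V$ with no chosen arc from $A$ to $B$. So the connectivity of the undirected subgraph is exactly $n$ more than that of the corresponding digraph. Run the undirected algorithm with requirement $k+n$ and accuracy $\varepsilon/2$. $\square$

*Proof of Theorem 1.2(a):* Apply Claim 2.6 with $C=\tau$ and $k'=\frac56k$, or with $k'=k$ if $G$ is bipartite. Its hypothesis follows from Claims 2.5 and 2.1(i), applied to an optimal LP solution. $\square$

## 3. Two bad examples

### 3.1. The LP loses one sixth of the connectivity

Take three disjoint cliques of $k+1$ nodes each, with edges of cost zero. Add $k$ node-disjoint triangles, each with one node in every clique, whose edges have cost one. Let $x$ be 1 on the clique edges and $\frac12$ on the triangle edges.

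*Proof of Theorem 1.2(b):* We check that $x$ is feasible. Let $(A,B)$ be a setpair. If some clique has $a\ge1$ nodes in $A$ and $a'\ge1$ nodes in $B$, then $\mathrm{val}_x(A,B)\ge k+1-a-a'+aa'\ge k$.

Otherwise, one clique meets $A$ but not $B$, and another meets $B$ but not $A$. Each triangle then has a node outside $A\cup B$ or has two edges covering $(A,B)$. So each triangle contributes at least 1. Hence $x$ is feasible and $\tau\le3k/2$.

Now let $F$ have at most $3k/2$ triangle edges. If $F$ has $j$ edges in a triangle, they touch at most $j+1$ nodes. So the triangle edges of $F$ touch at most $5k/2$ nodes in all, and at most $5k/6$ nodes in one of the cliques. Deleting those nodes separates the rest of that clique from the other two. $\square$

### 3.2. A polynomial loss is unavoidable

We use the following theorem of Feige [8]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\alpha>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least an $\alpha$ fraction of the clauses.

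Take such a formula with $m$ clauses and an integer $t\ge1$, and let $k=10t(t+1)$. The instance encodes $t^2$ copies of the formula, indexed by $(i,j)\in[t]^2$. Its variable gadgets play the role of the columns of [1]. Its clause gadgets are thickened versions of the $w$-nodes there.

The *base graph* has edges of cost zero and is built as follows.

- For each clause $K$ and each $j\in[t]$, the *clause gadget* $Y_{K,j}$ is a clique on $t+1$ nodes. These are the *ports* $(K,i,j)$ for $i\in[t]$, and one *spare* node.
- For each variable $\xi$ and each $i\in[t]$, the *variable gadget* $P_{\xi,i}$ is a clique on $5t(t+1)=k/2$ nodes. It has $5t$ *ports* $(\xi,i,j,a)$, for $j\in[t]$ and $a\in\mathbb Z_5$. Its *partners* are the $5t$ gadgets $Y_{K,j}$ with $\xi$ in $K$. For each partner it has a *block* of $t$ further nodes, joined completely to that partner. Thus each clause gadget is joined to $3t^2$ block nodes.
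- There is a *central clique*, made up of disjoint private sets. Each variable gadget is joined completely to a private set of $k/2$ nodes. Each clause gadget is joined completely to a private set of $k-(t+1)-3t^2\ge k/2$ nodes. Each spare node has one additional private neighbour.

The *links* have cost one. Number the occurrences of each variable by $\mathbb Z_5$, and suppose that occurrence $a$ of $\xi$ is in clause $K$. In copy $(i,j)$ this occurrence has two links, one for each $\beta\in\{0,1\}$. The link for $\beta$ starts at the port $(\xi,i,j,a+\beta)$. It ends at the port $(K,i,j)$ if setting $\xi=\beta$ satisfies $K$, and at the spare node of $Y_{K,j}$ otherwise.

Let $N=3mt^2$ be the total number of occurrences in all copies.

**Claim 3.1.** *The whole graph is $k$-connected. If the formula is satisfiable, then $\mathrm{opt}\le N$.*

**Claim 3.2.** *If some spanning subgraph has at most $(1+\mu)N$ links and connectivity at least $k-\mu t$, then some assignment violates at most $35\mu m$ clauses.*

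Both claims are proved in Appendix A.5.

*Proof of Theorem 1.3:* Let $\mu=\alpha/36$ and $\rho=\mu/5$. Since $k\le20t^2$, we have $\rho\sqrt k\le\mu t$. By the two claims, an algorithm with the stated guarantee returns at most $(1+\mu)N$ links on satisfiable formulas, and more than that on the other formulas in Feige's theorem. This proves the statement for fixed $k$.

The graph has $O(mt^3)$ nodes. Double their number by adding nodes joined to all others at cost zero, and raise $k$ by the same amount. This raises the connectivity of every subgraph by that amount, and it makes $k\ge n/2$. If $t$ is a sufficiently large fixed power of $m$, then $n^{1/3-\varepsilon}\le\mu t$ for large $m$. The same argument applies. $\square$

## 4. Conclusions

When $k$ is linear in $n$, a mincost $k$-connected spanning subgraph can be matched in cost while losing an arbitrarily small fraction of the connectivity. This holds although the setpair LP is off by a constant factor in the same range. The LP is misled by odd cycles, and a comparison with an integral optimum avoids them.

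We have not proved the corresponding statement for $k=o(n)$, that is, connectivity $(1-\varepsilon)k$ at optimal cost for all large $k$. The exchange property of Section 2.2 does not use density. What is missing is a replacement for the bounded family of block setpairs and for the perturbation in Claim 2.2.

The regularity lemma also makes the dependence on $\varepsilon$ very poor. It remains open whether a loss of $n^{1-\Omega(1)}$ can be achieved. By Theorem 1.3, the exponent cannot be below $1/3$ unless P = NP.

## Appendix A. Proofs of claims

### A.1. Proof of Claim 2.1

(i) Let $(A',B')$ be a subpair of $(A,B)\in\mathcal C$. If both its sets are nonempty, then its value is at least $k$. If $A'$ is empty, its value is at least $n-|B|$. This is at least $k-\delta n$, because the classes linked to a good class of $A$ lie outside $B$. The case of empty $B'$ is symmetric.

(ii) We first count the nodes outside good classes. An edge of $J$ that does not join linked classes meets $V_0$, lies inside a class, or lies in an irregular or sparse pair. Each of these four types accounts for at most $\gamma n^2$ edges. A node in a class that is not good is incident to more than $\delta n$ such edges, since its degree in $J$ is at least $k$. So there are at most $8\delta n$ such nodes. Including $V_0$, at most $9\delta n$ nodes lie outside good classes.

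Suppose that $F$ does not cover a setpair $(S,T)$ with $z=n-|S|-|T|<t-11\delta n$. The degree bound gives $|S|,|T|>11\delta n$. Let $A$ be the union of the good classes with more than $\gamma s$ nodes in $S$, and define $B$ from $T$ in the same way. Then
$$|S\setminus A|+|T\setminus B|\le9\delta n+2\gamma n\le11\delta n,$$
so $A$ and $B$ are nonempty.

No class with more than $\gamma s$ nodes in $S$ is linked to a class with more than $\gamma s$ nodes in $T$. Otherwise regularity gives $J(S,T)\ge\gamma^3s^2$. As $s$ is linear in $n$, (2) would then give $H(S,T)>0$.

In particular, if a good class lay in both $A$ and $B$, every class linked to it would have at most $2\gamma s$ nodes in $S\cup T$. This would force $z\ge k-\delta n-2\gamma n$, which is false. Hence $(A,B)\in\mathcal C$.

The subpair $(A\cap S,B\cap T)$ now shows that $\lambda_F(A,B)\le z+11\delta n<t$, a contradiction. $\square$

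### A.2. Proof of Claim 2.3

Choose a coordinatewise minimal $y$ with $0\le y\le x$ and $\lambda_y=\lambda_x$ on $\mathcal L$. If $x$ is a 0/1 vector, minimize among 0/1 vectors. In either case, every edge with $y_e>0$ covers an optimal subpair of some member of $\mathcal L$. Otherwise $y_e$ could be decreased, by a small amount in the real case and by 1 in the 0/1 case. Call such a member a *witness* for $e$. Since $\mathcal L$ is symmetric, we may choose which end of $e$ lies in the tail of its witness.

We use the following consequence of (1). Let $X_0\le X_1$, and let $Q_0,Q_1$ be optimal subpairs of $X_0,X_1$. Then $Q_0\wedge Q_1$ is a subpair of $X_0$ and $Q_0\vee Q_1$ is a subpair of $X_1$. Hence $Q_0\wedge Q_1$ is an optimal subpair of $X_0$.

Now let $X=(A,B)$, $u$ and $v$ be as in the claim. A witness for $uv$ with $u$ in its tail is dependent with $X$, and hence comparable with $X$. We show that if this witness is $\le X$, then $y(\{u\},B)\le1$. In the other case, exchanging all tails and heads gives $y(A,\{v\})\le1$.

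For each $w\in B$ with $y_{uw}>0$, take a witness $X_w$ for $uw$ with $u$ in its tail. For $w=v$, use the witness above. Among these witnesses that are $\le X$, let $X_0$ be a minimal one.

The head of $X_0$ contains $B$. So every $X_w$ is dependent with $X_0$, and hence comparable with it. By minimality, $X_0\le X_w$. Taking successive meets gives an optimal subpair of $X_0$ that has $u$ in its tail and all these nodes $w$ in its head.

Removing $u$ from that tail changes the value by at most $1-y(\{u\},B)$. By optimality, $y(\{u\},B)\le1$. $\square$

### A.3. Proof of Claim 2.4

For an edge set $I$ and a setpair $X$, let $\phi_X(I)$ be the number of nodes touched by $I\cap E(X)$, minus the number of edges in $I\cap E(X)$. This is at most the number of components formed by these edges. Therefore
$$\phi_X(I)\le\nu(I\cap E(X)),$$
with equality if the edges form node-disjoint stars.

Apply Claim 2.3 to $F$ and to $F^*$, obtaining $I\subseteq F$ and $I^*\subseteq F^*$. For every $X\in\mathcal L$,
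$$\phi_X(I)=\nu(F\cap E(X)),\qquad\phi_X(I^*)=\nu(F^*\cap E(X)).\tag{6}$$
Colour the edges of $I\setminus I^*$ red and those of $I^*\setminus I$ blue.

**Pairing the edges.** At each node, process the groups in order of increasing size. If a group has edges of both colours and contains no couple yet, make one of its red edges and one of its blue edges a *couple* at this node. By laminarity, neither edge already belongs to a couple at this node. In the end, every group with edges of both colours contains a couple.

Each coloured edge lies in at most one couple at each of its ends. So the couples arrange the coloured edges into paths and cycles.

**Windows.** A path or cycle with at most $\ell$ edges is one *window*, of weight 1. For a longer one, order its edges cyclically, closing it up if it is a path. Every set of $\ell$ consecutive edges is then a window of weight $1/\ell$. The windows have two properties.

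- The windows containing a given coloured edge have total weight 1.
- For a couple $e,e'$, the windows containing $e$ but not $e'$ have total weight at most $1/\ell$.

**Moves.** A window $Q$ gives the move $P=Q\cap(F\triangle F^*)$, with the same weight. Empty moves change nothing and are omitted. Each uncoloured edge of $F\triangle F^*$ is a move by itself, with weight 1. This gives (i).

An uncoloured edge of $F\triangle F^*$ is not in $I$. By (6), its move does not decrease $\lambda_F$ on $\mathcal L$.

For a window $Q$ we have $I\triangle Q\subseteq F\triangle P$. Indeed, the blue edges of $Q$ lie in $F^*$, so they are present after the move, and the only edges removed are red edges of $Q$. By (3) and (6),
$$\lambda_{F\triangle P}(X)-\lambda_F(X)\ge\phi_X(I\triangle Q)-\phi_X(I).$$
It remains to show that the weighted sum of the right side over all windows is at least $\phi_X(I^*)-\phi_X(I)-n/\ell$.

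The number of edges in $E(X)$ changes, in the weighted sum, by exactly $|I^*\cap E(X)|-|I\cap E(X)|$. Next fix a node of the tail or head of $X$. Its edges in $E(X)$ form a group $\Gamma$. We follow the indicator that the current edge set meets $\Gamma$.

- Suppose that $I$ misses $\Gamma$. Then no window lowers the indicator. If $I^*$ meets $\Gamma$, then $\Gamma$ has a blue edge, and the windows containing it raise the indicator with total weight 1.
- Suppose that $I$ meets $\Gamma$ and $I^*$ does not. Fix a red edge of $\Gamma$. Only windows containing it can lower the indicator, and they have total weight 1.
- Suppose that both meet $\Gamma$. If they have a common edge in $\Gamma$, the indicator never drops. Otherwise $\Gamma$ contains a couple. A window that lowers the indicator must contain its red edge and not its blue edge. Such windows have total weight at most $1/\ell$.

In each case the weighted change is at least the indicator for $I^*$, minus the indicator for $I$, minus $1/\ell$. Summing over at most $n$ nodes proves (ii). $\square$

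### A.4. Proof of Claim 2.5

Take $y$ from Claim 2.3. It suffices to construct $F^*$ with marginals $y$. We can then add edges at random to raise the marginals to $x$.

**A half-integral vector.** Replace each edge $e$ by two opposite arcs, each of value $y_e$. A group $\Gamma$ at $u$ gives a set of arcs leaving $u$ and a set of arcs entering $u$. Require the sum over each of these sets to lie between $\lfloor y(\Gamma)\rfloor$ and $\lceil y(\Gamma)\rceil$, and require all arc values to lie in $[0,1]$.

The leaving sets form one laminar family and the entering sets form another. So the system is totally unimodular [21, Chapter 41], and our arc vector is the mean of a random 0/1 solution. Averaging the two arcs of each edge gives a random vector $h\in\{0,\frac12,1\}^E$ with $\mathbb E\,h=y$. For every group $\Gamma$,
$$y(\Gamma)\le1\ \Rightarrow\ h(\Gamma)\le1,\qquad\quad y(\Gamma)>1\ \Rightarrow\ h(\Gamma)\ge1 .$$

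**Rounding $h$.** Call an edge *half* if $h_e=\frac12$. As in Appendix A.3, form couples of half edges at each node so that every group with at least two half edges contains a couple. The couples arrange the half edges into paths and cycles. Each such cycle is a closed trail of $G$.

Put every edge with $h_e=1$ into $F^*$. On each path or even cycle, take every second edge, choosing between the two possibilities at random. On an odd cycle with $L$ edges, break a uniformly random couple and treat the result as a path.

Each half edge is taken with probability $\frac12$. The two edges of a couple are both taken with probability $1/(2L)$ on an odd cycle of length $L$, and never otherwise. If $G$ is bipartite, there are no odd cycles.

**A matching for $X=(A,B)\in\mathcal L$.** Call a node of $A\cup B$ *heavy* if its edges in $E(X)$ have $y$-value greater than 1, and *light* otherwise. By Claim 2.3, no edge of $E(X)$ in the support of $y$ has two heavy ends.

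Select all edges of $E(X)$ in the support of $h$ that have two light ends. For each heavy node, also select from its edges in $E(X)$ either one edge with $h_e=1$ or one couple formed at that node. Let $W$ be the total $h$-value selected. Then $\mathbb E\,W$ is the number of heavy nodes plus the $y$-value of the edges of $E(X)$ with two light ends. The subpair consisting of the light nodes shows that
$$n-|A|-|B|+\mathbb E\,W\ \ge\ \lambda_y(X)=\lambda_x(X).\tag{7}$$

The selected $h$-value at each node is at most 1. If a light node has two selected half edges, they are the only half edges in its group, so they form a couple. The selected edges therefore split into node-disjoint components of two kinds: single edges with $h_e=1$, and paths or cycles of half edges in which consecutive edges are couples.

Within a component, $F^*$ is a matching whose expected size is the $h$-value of the component, with one exception. The exception is a selected path lying on an odd cycle of couples. Let the path have $j$ edges and the cycle have $L$ edges. Since $E(X)$ is bipartite, $L>j$. The path has $j-1$ couples, so its expected matching number in $F^*$ is at least
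$$\frac j2-\frac{j-1}{2L}\ \ge\ \frac56\cdot\frac j2 .$$
The last inequality is $6(j-1)\le jL$. It is trivial for $j=1$. It holds for $j=2$ because $L\ge3$, for $j\in\{3,4\}$ because $L\ge5$, and for $j\ge5$ because $L\ge 7$.

Thus $\mathbb E\,\nu(F^*\cap E(X))\ge\frac56\,\mathbb E\,W$, and the factor $\frac56$ is not needed when $G$ is bipartite. The claim follows from (3) and (7). $\square$

### A.5. Proofs of Claims 3.1 and 3.2

*Proof of Claim 3.1:* Consider a set of links with two properties.

1. In each variable gadget, some of the links match the $5t$ ports bijectively to the $5t$ partners.
2. Every clause port has a link.

The set of all links has both properties. So does the set of $N$ links that follows a satisfying assignment in every copy. We show that any such set makes the base graph $k$-connected.

After fewer than $k$ nodes are deleted, the rest of the central clique lies in one component. So it suffices to show that every nonempty set $S$ outside the central clique has at least $k$ neighbours outside $S$. If $S$ meets two gadgets, their private sets supply these neighbours.

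Suppose that $S$ lies in a variable gadget $P$. There is a matching of all of $P$ into its partners: each partner receives one link from a port, and its other $t$ nodes are matched to the corresponding block. So $S$ has at least $(k/2-|S|)+k/2+|S|=k$ neighbours.

Suppose that $S$ lies in a clause gadget $Y$. The rest of $Y$, the blocks joined to $Y$ and the private set of $Y$ supply $k-|S|$ neighbours. Each node of $S$ has one more neighbour, and these are distinct. The spare node has its private neighbour, and the port $(K,i,j)$ has a link to a variable gadget with index $i$. $\square$

*Proof of Claim 3.2:* Call a port *bare* if it has no chosen link. Call an occurrence in a copy *bare* if neither of its links is chosen, and *double* if both are.

A nonempty set $U$ of bare ports in one gadget has at most $k-|U|$ neighbours. So each gadget has at most $\mu t$ bare ports.

The $5t$ occurrences belonging to a variable gadget $P$ correspond to its partners. Suppose that $u$ of them are bare, and remove the corresponding $u$ blocks from $P$. The remaining set has at most
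$$ut+k/2+(5t-u)(t+1)=k-u$$
neighbours. Hence $u\le\mu t$.

There are at most $mt$ gadgets of each kind. So there are at most $\mu mt^2$ bare variable ports, at most $\mu mt^2$ bare clause ports, and at most $\mu mt^2$ bare occurrences. The bound on the number of links leaves at most $\mu N+\mu mt^2=4\mu mt^2$ double occurrences. Some copy therefore has at most $7\mu m$ of these defects in total.

In that copy, consider a variable with no defect at its ports or occurrences. Each occurrence $a$ has exactly one link, say the one for $\beta_a$, and the map $a\mapsto a+\beta_a$ is onto $\mathbb Z_5$. Hence all the $\beta_a$ are equal. Give the variable this common value, and give the remaining variables arbitrary values.

A clause is satisfied if its port is not bare and none of its variables has a defect. Each defect affects at most five clauses, so at most $35\mu m$ clauses are violated. $\square$
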